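# The Cost of Certifying a Global Optimum in Minimum Sum-of-Squared Error Clustering of Perturbed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms for minimum sum-of-squared error ($k$-means) clustering that never return a suboptimal partition. For $k$ clusters in dimension $d$, both fixed, we give such an algorithm with an expected cost of $O((n+n^{d/4})(\sigma^{-1}\log n)^C)$ real arithmetic operations when $n$ arbitrary points of the unit ball are perturbed by Gaussian noise of standard deviation $\sigma\le 1$. The constant $C$ depends on $k$ and $d$, but the exponent of $n$ does not depend on $k$. For $d\le4$ and constant $\sigma$ the time is nearly linear. The algorithm uses Fourier bounds that are valid for every input. We also give a reduction from low-density subset sum. Under an exponential hardness assumption for that problem, the exponent of $n$ must grow almost linearly with $d$, even for two clusters of standard Gaussian data.

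## 1 Introduction.

Minimum sum-of-squared error clustering (MSSC) is usually treated by local search, which gives no assurance of global optimality. A global optimization method has two tasks: it must find the best partition, and it must exclude all the others. This paper is about the cost of the second task.

Peng and Xia [19] wrote MSSC as a concave program and applied Tuy's cuts to it. They wanted a globally convergent method that remains efficient on large data sets. They pointed out that Tuy's method is exponential in general, and left open whether the structure of MSSC could lower the complexity. We pursue their goal with a different algorithm, for data that contain some noise.

### 1.1 Problem description.

Let $a_1,\dots,a_n\in\mathbb R^d$, $n\ge3$ and $k\ge2$.

**Assignment form** An assignment $x$ maps $\{1,\dots,n\}$ to $\{1,\dots,k\}$. Its cost $s(x)$ is the sum of squared distances from the points to the centroids of their groups. Empty groups cost nothing. MSSC asks for an assignment of least cost.

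**Center form** For centers $c=(c_1,\dots,c_k)$, put

$$F(c)=\sum_{i=1}^n\min_j\|a_i-c_j\|^2,\qquad F^*=\min_cF(c). \tag{1}$$

Then $F^*=\min_x s(x)$. Assigning each point to a nearest center of a minimizer of $F$ gives an optimal assignment.

**Perturbed data** In the smoothed model [22, 2], an adversary chooses $b_1,\dots,b_n$ in the unit ball, and

$$a_i=b_i+\sigma g_i,\qquad 0<\sigma\le1, \tag{2}$$

with independent standard Gaussian vectors $g_i$. The clusters may overlap arbitrarily.

**Errorless algorithms** An algorithm is *errorless* if, on every input, any assignment it returns is globally optimal. The model (2) is used only to measure its running time. Thus each completed run proves optimality, whether or not the model is true.

### 1.2 Our results.

The enumeration algorithm of Inaba, Katoh and Imai [16] takes $O(n^{kd+1})$ operations. Bai, Fomin and Xu [3] recently obtained $n^{O(k/(\log k)^{2/3})}$ in the plane. They also proved that the problem is W[1]-hard in $k$ for every fixed $d\ge3$. Hence, in the worst case, the exponent must grow with $k$ unless FPT = W[1].

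Practical exact methods use column generation [9, 1], semidefinite programming [20], or branching on the centers [13]. Exact algorithms for stable instances [10] and optimality certificates for well-separated clusters [14] are also known. In the model (2), Lloyd's method takes polynomial time [2], but it reaches only a local solution. To our knowledge, no errorless algorithm with an exponent independent of $k$ was known for this model when $d\ge2$.

**Theorem 1** *For fixed $k$ and $d$, there are a constant $C=C(k,d)$ and a deterministic errorless algorithm for MSSC, taking the data and $\sigma$ as input, whose expected running time in the model (2) is*

$$O\big((n+n^{d/4})(\sigma^{-1}\log n)^{C}\big).$$

*Time counts arithmetic operations, square roots and comparisons of real numbers.*

The next theorem concerns the dependence on $d$. Call integers $w_1,\dots,w_N$ *$d$-independent* if $\sum_l r_lw_l\ne0$ for every nonzero integer vector $r$ with $\max_l|r_l|\le d+1$. For $d\ge2$, uniformly random weights from a range of size at least $(4d)^N$ fail to be $d$-independent with probability at most $((2d+3)/4d)^N=o(1)$.

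**Theorem 2** *Fix $d\ge2$ and $\theta\ge1$. Suppose that an errorless algorithm for $k=2$ takes expected time $O(n^\theta)$ on $n$ standard Gaussian points in $\mathbb R^d$, in the bit model of §4. Then subset sum with $N$ $d$-independent weights can be solved in randomized time $2^{O(\theta N\log d/d)}$ times a polynomial in the input length. The constant in the exponent is absolute.*

For random weights of $\ell N$ bits, with $\ell$ large but small compared with $\log N$, the best exponent we know of has order $N/\log\ell$ [17]. The following assumption asks for much less.

**Assumption S** There is a constant $A$ such that, for every sufficiently large integer $\ell$, no randomized algorithm with running time $O(2^{N/\ell^A})$ recovers, with probability $1/2$, a random subset of $N$ random $\ell N$-bit integers from its sum.

Taking $\ell=\lceil\log_2 4d\rceil$ in Theorem 2 gives the following.

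**Corollary 1** *Under Assumption S, the exponent $\theta$ in Theorem 2 is $\Omega(d/(\log d)^{A+1})$.*

Our algorithm branches on the centers, as in [13]. On a cube of side $\delta$, it predicts the gain from reassigning points by means of an estimated density. The main step is to *verify* this prediction for all centers in the cube at once. The centers have $kd$ coordinates, but a bounded number of Fourier transforms in $d$ dimensions suffice. The verified error is typically about $\sqrt n\,\delta^{3/2}$, and few cubes are that close to optimal.

Several ideas are borrowed. Controlling sums over polytopes by exponential sums is the principle of the Erdős–Turán–Koksma inequality [18]. Multilinear binning followed by a fast Fourier transform is standard in density estimation [23]. Our count of near-optimal cubes is in the spirit of the isolation arguments of [6] and of the analysis of Brownian optimization in [11].

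The lower bound uses the planting approach to certification [4] and Gaussians with a hidden periodic direction [8, 12]. It also uses random multiples of a subset sum instance [15], the exchange of dimension for modulus [7], and classical Riesz products.

In §2 we study near-optimal solutions. In §3 we construct the bounds and prove Theorem 1. In §4 we prove Theorem 2, together with a second lower bound based on learning with errors.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\varphi$ is the standard normal density, and $e(t)=\exp(2\pi\sqrt{-1}\,t)$.

## 2 Characteristics of near-optimal solutions.

Divide the data by $\sigma$, so that $a_i=b_i+g_i$ with $\|b_i\|\le1/\sigma$. Let $p_i$ be the density of $a_i$, and let $\rho=\sum_ip_i$. Let $L$ be the least power of two with $L\ge K\sigma^{-1}\log n$, and put

$$B=[-4L,4L]^d,\qquad \delta_0=L^{-C_0}.$$

We assume $n\ge L^{C_1}$; smaller instances will be solved by enumeration.

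In §2 and §3, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$ and $d$. We write $U\lesssim V$ for $U\le L^{O(1)}V$. None of these hidden constants depends on the integers $C_0,C_1,K$, which are chosen sufficiently large in this order. An event is *negligible* if its probability is at most $n^{O(1)}\exp(-\Omega(L))$. By the choice of $K$, this is below any prescribed power of $1/n$.

A *cube* is a closed cell of the regular subdivision of $B^k$ with side $\delta$, where $\delta\in[1/n,\delta_0]$ is a power of two. There are $n^{O(1)}$ cubes. If the data lie in $B$, then $F$ has a minimizer in $B^k$.

Let $Q$ be a cube with midpoint $z$, and put $\tau=16dL\delta$. Then

$$\big|\,\|a-c_j\|^2-\|a-z_j\|^2\big|\le\tau/2\qquad(a\in B,\ c\in Q). \tag{3}$$

Let $j(a)$ be the least index of a center of $z$ nearest to $a$, and let

$$J(a)=\{l:\|a-z_l\|^2\le\|a-z_{j(a)}\|^2+\tau\}.$$

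By (3), for every $c\in Q$, each center of $c$ nearest to $a$ has its index in $J(a)$. We call $a$ *undecided* if $|J(a)|\ge2$. We call $z$ *separated* if its centers are pairwise at least $L^{-2}$ apart. In that case each undecided point is within $\tau L^2/2$ of the bisector of two centers of $z$.

The data are *regular* if the following conditions hold:

1. $\|a_i\|\le2L$ for all $i$;
2. for every $w\ge L/n$, at most $8nw$ data points are within distance $w$ of any one hyperplane.

For regular data and separated $z$, the number of undecided data points is therefore $\lesssim n\delta$.

**Proposition 1** *The data are regular outside a negligible event.*

**Proof:** The first condition follows from the Gaussian tail bound. For the second, we may assume $w\le1/8$. There is a fixed family of $n^{O(1)}$ slabs such that every slab of half-width $w$, intersected with the ball of radius $2L$, lies in a member of half-width $w'\in[w,4w]$. That member contains at most $nw'$ points in expectation. By Chernoff's bound it contains more than $2nw'$ points with probability at most $\exp(-L/3)$. ∎

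**Proposition 2** *Let $\kappa=1/(3072k^3)$, and let the data be regular. Let $a_i'\in B$ satisfy $\|a_i'-a_i\|\le L^{-2}$, and let $F'$ be the objective (1) for the points $a_i'$. If $c\in B^k$ and $F'(c)\le\min F'+\kappa n$, then $c$ is separated. Moreover, every group in a nearest-center assignment of the $a_i'$ to $c$ has at least $nL^{-3}$ points.*

**Proof:** Take any $k-1$ centers in $B$. One of them, say $y$, serves at least $n/k$ of the points $a_i$. Put $w=1/(16k)$. By regularity, at least $n/(2k)$ of these points differ from $y$ by more than $w$ in the first coordinate. At least $n/(4k)$ do so in the same direction. A new center at distance $w$ from $y$ in that direction saves at least $w^2$ for each of them. So any $k-1$ centers cost at least $F^*+3\kappa n$.

Passing to the $a_i'$ changes the cost of any centers in $B$ by $O(n/L)\le\kappa n/2$. Hence deleting any center of $c$ raises $F'(c)$ by at least $\kappa n$. On the other hand, deleting $c_j$ costs at most $O(L^2)$ for each point in its group. It also costs at most $O(nL\|c_j-c_l\|)$ in total, for any $l\ne j$. Both conclusions follow. ∎

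Next we count the near-optimal cubes. If a cube is nearly optimal, a slight contraction of its clusters brings the true optimum close to it. The contraction hardly changes the probability, and the true optimum can be close to only a few cubes.

**Lemma 1** *Let $\eta=L^{C'}\sqrt n\,\delta^{3/2}$, where $C'=C'(k,d)$ is fixed before $C_0$. For regular data, let $Z$ be the number of cubes of side $\delta$ that contain a point $c$ with $F(c)\le F^*+\eta$. For other data, let $Z=0$. Then $\mathbb EZ\lesssim1$.*

**Proof:** Fix a cube $Q$ with midpoint $z$. Let $\mathcal A$ be the event that the data are regular and $Q$ contains such a point $c$. Since $n\delta\ge1$, we have $\eta\lesssim n\delta^2$. By (3), on $\mathcal A$ Proposition 2 applies to both $c$ and $z$. So we may assume that $z$ is separated.

Let $U_j$ be the Voronoi cell of $z_j$ intersected with the ball $\|a\|\le3L$. On $\mathcal A$, it contains at least $nL^{-3}$ data points. If $\int_{U_j}\rho<nL^{-4}$ for some $j$, then $\mathcal A$ is negligible by Chernoff's bound. We may therefore assume $\int_{U_j}\rho\ge nL^{-4}$ for all $j$.

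**1) The contraction.** For $a\in U_j$, let $h(a)$ be the distance from $a$ to the boundary of $U_j$. Outside the ball, let $h=0$. The function $h$ is 1-Lipschitz, and it is concave on each $U_j$. Considering the bisectors and the Gaussian tail, we get

$$\Pr(\|a_i\|\le3L,\ h(a_i)\le w)\le k^2w\qquad(1/n\le w\le1). \tag{4}$$

Define

$$\lambda_0=L^{-4}\sqrt{\delta/n},\qquad \lambda(a)=\lambda_0\min\{1,h(a)/\delta\},\qquad m_j=\frac{\int_{U_j}a\,\lambda\rho}{\int_{U_j}\lambda\rho}.$$

By (4), at least half of the $\rho$-mass of $U_j$ has $h\ge L^{-5}$, and $\lambda$ is maximal there. Jensen's inequality gives

$$h(m_j)\ge L^{-6}\ge\delta. \tag{5}$$

Put $v(a)=-\lambda(a)(a-m_j)$ on $U_j$ and $v=0$ outside the ball. Let $T(a)=a+v(a)$. The field $v$ is Lipschitz and compactly supported, and $\|v\|\le6L\lambda_0\le\delta$.

The map $T$ sends the interior of each $U_j$ into itself and fixes all other points. On a ray from $m_j$ within $U_j$, the function $\lambda$ is concave and, by (5), maximal at $m_j$. So it is nonincreasing along the ray, and $T$ is injective.

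Almost everywhere on $U_j$, the number $\chi(a)=-\langle\nabla\lambda(a),a-m_j\rangle$ lies in $[0,6L\lambda_0/\delta]$. It vanishes where $h>\delta$, and we set it to zero outside the ball. We have

$$\det\nabla T=(1-\lambda)^{d-1}(1-\lambda+\chi),\qquad \operatorname{div}v=\chi-d\lambda.$$

**2) The change in probability.** Put $W_i=\operatorname{div}v(a_i)-\langle a_i-b_i,v(a_i)\rangle$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,

$$\log\frac{p_i(Ta_i)\det\nabla T(a_i)}{p_i(a_i)}\ge W_i-d\lambda(a_i)^2-\chi(a_i)^2-\tfrac12\|v(a_i)\|^2. \tag{6}$$

For regular data, $O(Ln\delta)$ points have $h\le\delta$. Hence the three subtracted terms, summed over $i$, total $O(L^{-5})$.

The $W_i$ are independent, and $\mathbb EW_i=\int\operatorname{div}(p_iv)=0$. Also $|W_i|=O(L^{-2})$, and (4) gives $\sum_i\mathbb EW_i^2=O(L^{-4})$. By Bernstein's inequality, the event $\sum_iW_i<-1/2$ is negligible.

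The vectors $\varepsilon_j=\sum_{a_i\in U_j}\lambda(a_i)(a_i-m_j)$ have mean zero, by the choice of $m_j$. By Hoeffding's inequality, outside a negligible event,

$$\|\varepsilon_j\|\le L^3\lambda_0\sqrt n\qquad(j=1,\dots,k). \tag{7}$$

Remove these two negligible events from $\mathcal A$ to obtain $\mathcal A'$. On $\mathcal A'$, the left sides of (6) sum to at least $-1$. Let $T$ act on each point of a data set. The change of variables formula for injective Lipschitz maps gives

$$\Pr(\mathcal A')\le3\Pr(T\mathcal A'). \tag{8}$$

**3) The optimum of the contracted data.** Take a data set in $\mathcal A'$ and its near-optimal point $c\in Q$, with a nearest-center assignment $x$. Write $a_i'=Ta_i$, $\lambda_i=\lambda(a_i)$ and $j_i=j(a_i)$. Let $c^*\in B^k$ be any minimizer for the points $a_i'$, with a nearest-center assignment $x^*$. By Proposition 2, $c^*$ is separated, and all groups of $x$ and $x^*$ have at least $nL^{-3}$ points.

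Let $c^*_{\pi(j)}$ be a center of $c^*$ nearest to $m_j$. Put

$$\Delta=\max_j\|c_j-c^*_{\pi(j)}\|,\qquad S=\{i:x^*(i)\ne\pi(j_i)\},\qquad S'=\{i\in S:h(a_i)\ge\delta\}.$$

Note that $|S\setminus S'|\lesssim n\delta$. We claim that $\Delta\lesssim\delta$.

Up to a term that depends only on the data, the contraction changes $\sum_i\|a_i-c_{x(i)}\|^2$ by

$$G(x,c)=2\sum_i\lambda_i\langle c_{x(i)},a_i-m_{j_i}\rangle .$$

The pair $(x,c)$ is within $\eta$ of optimal before the contraction, and $(x^*,c^*)$ is optimal after it. Therefore $G(x^*,c^*)\le G(x,c)+\eta$.

Only undecided points can have $x(i)\ne j_i$. Hence

$$\Big|G(x,c)-2\sum_j\langle c_j,\varepsilon_j\rangle\Big|\lesssim\lambda_0n\delta.$$

For the other pair, we have

$$G(x^*,c^*)=2\sum_j\langle c^*_{\pi(j)},\varepsilon_j\rangle+\sum_{i\in S}\lambda_i\Gamma_i,\qquad \Gamma_i=2\langle c^*_{x^*(i)}-c^*_{\pi(j_i)},a_i-m_{j_i}\rangle .$$

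For $i\in S$, consider the affine function $f_i(a)=\|a-c^*_{\pi(j_i)}\|^2-\|a-c^*_{x^*(i)}\|^2$. It satisfies $f_i(a_i')\ge0\ge f_i(m_{j_i})$ and $(1-\lambda_i)\Gamma_i=f_i(a_i')-f_i(m_{j_i})$. Thus

$$\Gamma_i\ge f_i(a_i')+|f_i(m_{j_i})|\ge0. \tag{9}$$

Combining these relations with (7) and $\eta\lesssim\lambda_0n\delta$, we obtain

$$\sum_{i\in S'}\Gamma_i\lesssim n\delta+\sqrt n\,\Delta. \tag{10}$$

We use (10) twice. First put $w=(\delta+n^{-1/2})^{1/2}$. By regularity, $O(nw)$ of the points $a_i'$ are within $w$ of a bisector of $c^*$. Every other $i\in S'$ has $\Gamma_i\ge f_i(a_i')\ge2L^{-2}w$. Since $\Delta=O(L)$, (10) gives $|S|\lesssim nw$.

For large $C_0$ and $C_1$, this implies $|S|<nL^{-3}$. A group of $x^*$ whose label is not in the range of $\pi$ would be contained in $S$. So $\pi$ is a permutation.

It follows that group $j$ of $x$ and group $\pi(j)$ of $x^*$ differ in $\lesssim|S|+n\delta$ indices. The center $c^*_{\pi(j)}$ is the centroid of the $a_i'$ in the second group. The center $c_j$ is within $(\eta L^3/n)^{1/2}\lesssim\delta$ of the centroid of the $a_i$ in the first group, since moving it there saves at most $\eta$. Both groups have at least $nL^{-3}$ points, so

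$$\Delta\lesssim\delta+|S|/n. \tag{11}$$

In particular $\Delta\lesssim w$. For large $C_0$ and $C_1$, we get $\|c^*_{\pi(j)}-z_j\|\le L^{-10}$ for all $j$.

By (5) and separation, $\|m_j-z_l\|^2-\|m_j-z_j\|^2\ge2L^{-8}$ for $l\ne j$. Hence $|f_i(m_{j_i})|\ge L^{-8}$ for every $i\in S$. Using (9) and (10) again, we find $|S|\lesssim n\delta+\sqrt n\,\Delta$. Now (11) gives $\Delta\lesssim\delta+\Delta/\sqrt n$. Since $n\ge L^{C_1}$, the claim follows.

**4) Summation.** We have shown that $T\mathcal A'$ is contained in the following event $\mathcal B_Q$: every minimizer in $B^k$ can be relabeled to lie within $L^{O(1)}\delta$ of $z$. Any data set belongs to $\mathcal B_Q$ for $\lesssim1$ cubes of side $\delta$. Thus $\sum_Q\Pr(\mathcal B_Q)\lesssim1$. Sum (8) over all cubes. The negligible events contribute at most 1 in total. ∎

## 3 Fourier bounds for MSSC.

To use Lemma 1, we need to estimate the minimum of $F$ over a cube to within about $\sqrt n\,\delta^{3/2}$. A concentration inequality cannot justify such an estimate in an errorless algorithm, because it may fail on the given data. We will compute an error bound from the data instead.

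### 3.1 Basic tools.

We use the following result [5, Chapter 13]. Given $t$ real polynomials of degree at most $D$ in a fixed number of variables, all their realizable sign patterns can be listed with $(tD)^{O(1)}$ arithmetic operations and comparisons. In particular, the nearest-center assignments of $t$ points, with ties broken by index, can be listed in time $t^{O(1)}$. We refer to this as *enumeration*.

Let $M\ge2$ be a power of two with $n^{1/4}\le M<2n^{1/4}$, and let $\mathcal G=\{0,\dots,M-1\}^d$. Every function on $\mathcal G$ has a unique expansion

$$f(u)=\sum_{\xi\in\mathcal G}\hat f(\xi)\,e_\xi(u),\qquad e_\xi(u)=e(\langle\xi,u\rangle/M).$$

Put $\|f\|_A=\sum_\xi|\hat f(\xi)|$. This norm satisfies $\|fg\|_A\le\|f\|_A\|g\|_A$. Logarithmic bounds on it for polyhedra are classical; we prove the version that we need.

**Proposition 3** *We have $\|f\|_A\lesssim1$ in each of the following cases:*

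1. *$f$ is the indicator of an open or closed half-space;*
2. *$f$ is the maximum of at most $k$ affine functions of $u/M$ with coefficients $O(1)$.*

**Proof:** First let $d=1$. Summing geometric series shows that the indicator of an interval has norm $O(\log M)$. The same holds for $u\mapsto e(\alpha u)$, for any real $\alpha$. It also holds for $u/M$, which is an average of indicators of intervals.

Now let $S\subseteq\mathcal G$ be cut out by a half-space. Consider the system in $(p,p_0)$ requiring $\langle p,u\rangle-p_0\ge1$ on $S$ and $\langle p,u\rangle-p_0\le-1$ on $\mathcal G\setminus S$. It is feasible. Applying Cramer's rule to a basic solution and clearing denominators gives an integer solution with entries $M^{O(1)}$.

Thus $\langle p,u\rangle$ ranges over at most $P=M^{O(1)}$ consecutive integers. On that range, the indicator of $t>p_0$ is a combination of the functions $e(jt/P)$, and the absolute values of its coefficients sum to $O(\log P)$. Each function $e(j\langle p,u\rangle/P)$ is a product of $d$ one-variable exponentials, so it has norm $O(\log^dM)$. This proves the first case.

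In the second case, $f$ is a sum of at most $k$ terms. Each is an affine function times at most $k-1$ indicators of half-spaces. ∎

### 3.2 The algorithm.

#### 3.2.1 A model of the objective.

Let $\psi_\alpha$ be the products of Legendre polynomials that are orthonormal on $B$ and have degree at most $L^3$ in each variable. Define

$$\hat\rho=\sum_\alpha\Big(\sum_{a_i\in B}\psi_\alpha(a_i)\Big)\psi_\alpha .$$

**Proposition 4** *The polynomial $\hat\rho$ can be computed in time $\lesssim n$, and $\sup_B|\hat\rho|\lesssim n$ for every input. Outside a negligible event, $\sup_B|\hat\rho-\rho|\lesssim\sqrt n$.*

**Proof:** There are $\lesssim1$ functions $\psi_\alpha$, and each satisfies $\sup_B|\psi_\alpha|\lesssim1$. This gives the first sentence. It also shows that the orthogonal projection $\Pi$ onto their span has norm $\lesssim1$ for the supremum norm on $B$.

We have $\mathbb E\hat\rho=\Pi\rho$. Hoeffding's inequality, applied to each coefficient, gives $\sup_B|\hat\rho-\Pi\rho|\lesssim\sqrt n$ outside a negligible event. The Taylor polynomial of $\varphi$ of degree $L^3$ has error at most $\exp(-L)\le1/n$ on $[-5L,5L]$. So $\rho$ is within $O(1)$ of the span on $B$, and $\sup_B|\Pi\rho-\rho|\lesssim1$. ∎

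From now on, the data lie in $B$. For a cube $Q$ and $c\in Q$, the gain from reassigning a point $a$ is

$$r_c(a)=\|a-c_{j(a)}\|^2-\min_l\|a-c_l\|^2.$$

Our model of $F$ on $Q$ is

$$F_Q(c)=\sum_i\|a_i-c_{j(a_i)}\|^2-\int_Br_c\,\hat\rho .$$

Its error is

$$F_Q(c)-F(c)=\sum_ir_c(a_i)-\int_Br_c\,\hat\rho. \tag{12}$$

**Proposition 5** *A number $V_Q$ with $|V_Q-\min_QF_Q|\le1/n$ can be computed in time $\lesssim n$.*

**Proof:** The function $F_Q$ is the sum of a quadratic polynomial in $c$, computable in time $\lesssim n$, and the integral $\int_B\min_l\|a-c_l\|^2\hat\rho(a)\,da$.

The Voronoi cell of $c_l$ in $B$ is defined by $O(1)$ linear inequalities whose coefficients are polynomials in $c$ of degree at most two. Consider all minors of the augmented matrices of these systems. Their signs determine which centers coincide, which sets of constraints define vertices, and which constraints are tight at each vertex. So they determine the face lattice of each cell, and hence a triangulation by its vertices. Coinciding cells are counted once.

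By Cramer's rule, the vertices are rational functions of $c$. Add to the minors the numerators of the signed volumes of all simplices spanned by possible vertices. We obtain $O(1)$ polynomials of degree $O(1)$. On each of their sign patterns, integration over the simplices expresses $F_Q$ as a rational function of degree $\lesssim1$. This function can be computed with $\lesssim1$ further operations.

By §3.1, we can therefore decide in time $\lesssim1$ whether $F_Q(c)\le t$ for some $c\in Q$. Since $|F_Q|\lesssim n$, bisection on $t$ needs $O(\log n)$ steps. ∎

#### 3.2.2 Construction of the error bound.

Partition the undecided part of $B$ into the *pieces*

$$R=\{a\in B:j(a)=j,\ J(a)=J\},\qquad |J|\ge2.$$

There are $O(1)$ pieces, and each is defined by $O(1)$ strict or weak linear inequalities. For $c\in Q$, the function $r_c$ vanishes on the rest of $B$. On the piece $R$, by (3),

$$r_c=\max_{l\in J}f_l,\qquad f_l(a)=\|a-c_j\|^2-\|a-c_l\|^2,\qquad |f_l|\le2\tau. \tag{13}$$

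Each $f_l$ is affine in $a$. Put

$$\nu_R(f)=\sum_{a_i\in R}f(a_i)-\int_Rf\hat\rho .$$

**1) Coordinates.** Suppose that $R$ has positive volume. Among the vertices of its closure, choose $y_0,\dots,y_d$ spanning a simplex of largest volume. Ties are broken independently of the data. By maximality, $R$ lies in the parallelepiped

$$P=\Big\{y_0+\sum_t\alpha_t(y_t-y_0):|\alpha_t|\le1\Big\}.$$

Moreover, $\operatorname{vol}P\le2^dd!\operatorname{vol}R$. Use the coordinates $u_t=(M-1)(\alpha_t+1)/2$, so that $\mathcal G$ becomes a grid on $P$. Since $|f_l|\le2\tau$ at $y_0,\dots,y_d$, each $f_l$ is an affine function of $u/M$ with coefficients $O(\tau)$. This holds however thin the piece is.

**2) The Fourier test.** For a function $f$ on $\mathcal G$, let $If$ be its piecewise multilinear interpolant on $P$. Define

$$\Phi_R=\max_{\xi\in\mathcal G}|\nu_R(Ie_\xi)|.$$

By linearity,

$$|\nu_R(If)|\le\|f\|_A\,\Phi_R\qquad\text{for every }f. \tag{14}$$

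If $R$ has volume zero, let $\Phi_R$ be the number of data points in $R$.

To compute $\Phi_R$, first compute $\nu_R(I\mathbf 1_{\{u\}})$ for all nodes $u$. Each data point is located by binary search and contributes to at most $2^d$ nodes. Each node also requires $O(1)$ integrals of a polynomial of degree $\lesssim1$ over a polytope with $O(1)$ facets. One fast Fourier transform then gives all the numbers $\nu_R(Ie_\xi)$. The roots of unity are obtained by square roots. The total time is $\lesssim n+n^{d/4}$.

**Lemma 2** *There is a constant $C_2=C_2(k,d)$ such that, for every data set in $B$, every cube $Q$ and every $c\in Q$,*

$$|F_Q(c)-F(c)|\le L^{C_2}\,\delta\sum_R\big(\Phi_R+\sqrt n\operatorname{vol}R\big). \tag{15}$$

**Proof:** By (12), it suffices to bound $|\nu_R(r_c)|$ for each piece. If $R$ has volume zero, (13) gives the bound $2\tau\Phi_R$.

Otherwise, let $r=\max_{l\in J}f_l$ on all of $P$. Proposition 3 and (14) give

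$$|\nu_R(Ir)|\lesssim\delta\,\Phi_R.$$

It remains to bound the interpolation error. Consider the $O(1)$ hyperplanes $f_l=f_{l'}$, for pairs whose difference is not constant. On a grid cell that meets none of them, $r$ is affine, and so $Ir=r$. On any other cell, $|Ir-r|=O(\tau/M)$.

Let $H(u)$ count the hyperplanes within distance $\sqrt d$ of the node $u$, in grid coordinates. Then

$$|Ir-r|\le O(\tau/M)\,IH\quad\text{on }P.$$

The function $H$ is a sum of $O(1)$ indicators of slabs, so $\|H\|_A\lesssim1$. Also $\sum_uH(u)=O(M^{d-1})$, so $\int_PIH=O(\operatorname{vol}R/M)$. By (14) and the first part of Proposition 4,

$$|\nu_R(Ir-r)|\le O\Big(\frac{\tau}{M}\Big)\Big(|\nu_R(IH)|+2\int_R|\hat\rho|\,IH\Big)\lesssim\frac{\delta\,\Phi_R}{M}+\frac{\delta\,n\operatorname{vol}R}{M^2}.$$

Since $M^2\ge\sqrt n$, the lemma follows. ∎

Let $E_Q$ be $1/n$ plus the right side of (15). With no probabilistic assumption, we now have

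$$V_Q-E_Q\le\min_QF\le V_Q+E_Q. \tag{16}$$

#### 3.2.3 Branching.

**Initialization**

If $n<L^{C_1}$, or if some $\|a_i\|>2L$, solve the problem by enumeration and stop. Otherwise compute $\hat\rho$, and evaluate $F$ at the midpoints of all cubes of side $\delta_0$. Let $\gamma$ be the least of these values. List the cubes whose midpoint has value at most $\gamma+n\tau/2$.

**Iteration $\delta=\delta_0,\ \delta_0/2,\dots$**

1. Compute $V_Q$ and $E_Q$ for every listed cube $Q$.
2. Delete $Q$ if $V_Q-E_Q>\min_{Q'}(V_{Q'}+E_{Q'})$, where $Q'$ ranges over the list.
3. If $\delta\ge2/n$, replace each remaining cube by its $2^{kd}$ subcubes and go to the next iteration.
4. Otherwise, for each remaining cube, enumerate the nearest-center assignments of its undecided points. Assign every other point $a_i$ to $j(a_i)$. Among all these assignments, return one with least $s(x)$.

### 3.3 Correctness and running time.

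**Lemma 3** *Outside a negligible event, $E_Q\lesssim\sqrt n\,\delta^{3/2}$ for every cube $Q$ with a separated midpoint, where $\delta$ is the side of $Q$.*

**Proof:** Each piece lies in a slab of width $\lesssim\delta$, so $\operatorname{vol}R\lesssim\delta$. Almost surely, no piece of volume zero contains a data point.

Fix a piece of positive volume and a frequency $\xi$. The function $f=\mathbf 1_R\,Ie_\xi$ does not depend on the data. It satisfies $|f|\le1$ and

$$\sum_i\mathbb E|f(a_i)|^2\le n\operatorname{vol}R\lesssim n\delta.$$

Since $n\delta\ge1$, Bernstein's inequality gives $|\sum_if(a_i)-\int f\rho|\lesssim\sqrt{n\delta}$ outside a negligible event. By Proposition 4, replacing $\rho$ by $\hat\rho$ adds $\lesssim\sqrt n\,\delta$. A union bound over the $n^{O(1)}$ choices of $Q$, $R$ and $\xi$ gives $\Phi_R\lesssim\sqrt{n\delta}$ for all of them. Substitute this into (15), and note that $1/n\le\sqrt n\,\delta^{3/2}$. ∎

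**Proof of Theorem 1:** Consider any input that is not solved by enumeration at the start, and a minimizer $c^*\in B^k$. By (3), a cube containing $c^*$ enters the first list. By (16), a cube containing $c^*$ is never deleted. So step 4 examines the nearest-center assignment of $c^*$, and the algorithm is errorless.

If $n<L^{C_1}$, enumeration takes time $L^{O(C_1)}$. Assume $n\ge L^{C_1}$. The running time is then $n^{O(1)}$ on every input, so negligible events add $O(1)$ to its expectation. We may thus suppose that the data are regular and that the conclusion of Lemma 3 holds.

Every point $c$ of an initially listed cube has $F(c)\le F^*+3n\tau/2\le F^*+\kappa n$. By Proposition 2, every cube that is ever listed has a separated midpoint. So at side $\delta$, all the numbers $E_Q$ are at most some $E=L^{O(1)}\sqrt n\,\delta^{3/2}$.

Compare a cube $Q$ that survives step 2 with a listed cube containing $c^*$. By (16), $\min_QF\le F^*+4E$. By Lemma 1, the expected number of survivors in each iteration is $\lesssim1$.

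There are $L^{O(C_0)}$ initial cubes and $O(\log n)$ iterations. Each cube costs $\lesssim n+n^{d/4}$. In step 4, each cube has $\lesssim n\delta\lesssim1$ undecided points, so its assignments are listed and evaluated in time $\lesssim n$. The total expected time is $L^{O(C_0)}(n+n^{d/4})$. Since $L\le2K\sigma^{-1}\log n$, the theorem follows. ∎

**Remark 1** *The term $n^{d/4}$ is spent only on verification. If $E_Q$ is replaced by its bound from Lemma 3, no Fourier transform is needed and the term disappears. The answer is then still correct outside a negligible event, but the algorithm is no longer errorless.*

## 4 Hard examples.

In this section $k=2$, and all hidden constants are absolute. Algorithms may be randomized. They work on bits and receive the coordinates rounded to $p$ binary places, where $p$ is any fixed, efficiently computable function with $\log_2n\le p\le n$.

We will turn an instance of another problem into one of two kinds of data. The first kind is exactly Gaussian. The second kind has a slightly better clustering in a hidden direction. An errorless algorithm cannot report the Gaussian optimal value on data of the second kind.

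Write

$$Y=\frac1n\Big(\sum_i\|a_i\|^2-F^*\Big)=\max_{c_1,c_2}\frac1n\sum_i\max_{j}\big(2\langle c_j,a_i\rangle-\|c_j\|^2\big). \tag{17}$$

**Proposition 6** *If $d\le\log_2n$, then standard Gaussian data satisfy $Y\le2/\pi+n^{-1/3}$ with probability $1-o(1)$.*

**Proof:** Fix $c_1\ne c_2$, and let their bisector be at distance $t$ from the origin. Let $\alpha$ and $1-\alpha$ be the Gaussian measures of its two sides. Replacing each center by the mean of its side shows that the expectation of the average in (17) is at most $\varphi(t)^2/(\alpha(1-\alpha))$.

The square $[-t,t]^2$ lies in the disc of radius $\sqrt2\,t$. Comparing their Gaussian measures gives $(2\alpha-1)^2\le1-\exp(-t^2)$. So the expectation is at most $2/\pi$. If $c_1=c_2$, it is at most zero.

With probability $1-o(1)$, all points have norm at most $n^{1/10}$, and we may restrict the centers to the same ball. For fixed centers, the average is a $2n^{-2/5}$-Lipschitz function of the data. By Gaussian concentration, it exceeds its mean by $n^{-1/3}/2$ with probability at most $\exp(-n^{2/15}/32)$. A net of mesh $1/n$ gives $\exp(O(\log^2n))$ pairs of centers and an error $O(n^{-9/10})$. A union bound completes the proof. ∎

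Let $D\ge1$ be an integer, $q=2D+1$, and $\mathcal D=\{-D,\dots,D\}^N$. A *source* is a random pair $(x,z)\in(\mathbb R/\mathbb Z)^N\times\mathbb R/\mathbb Z$ such that $\mathbb E\,e(\langle r,x\rangle)=0$ for every nonzero $r\in\mathcal D$.

The source is *null* if $\mathbb E\,e(\langle r,x\rangle-z)=0$ for all $r\in\mathcal D$. It is *planted* if this holds except at one vector $r=s\ne0$, where the expectation is a real number $\beta_0>0$. The *bias* of a planted source is

$$\beta=\beta_0\prod_l\Big(1-\frac{|s_l|}{D+1}\Big).$$

**Lemma 4** *Let $2\le d\le\sqrt N$ and $0<\beta_*\le1$. Put*

$$N'=\lceil N/d\rceil,\qquad \zeta=\frac{\beta_*}{80\,d\,q^{2N'+2}},\qquad n=\lceil\zeta^{-4}\rceil.$$

*Suppose that an errorless algorithm has expected time at most $\mathcal T$ on $n$ standard Gaussian points in $\mathbb R^d$. Then a null source can be distinguished from a planted source of bias at least $\beta_*$ in time $n^{O(1)}\mathcal T$, using $n^{O(1)}$ independent samples. The error probability is at most $1/10+o(1)$ as $N\to\infty$.*

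**Proof:** Note that $n\ge q^{8N'}$, so $d\le\log_2n$.

**1) Reducing the dimension.** Split the $N$ indices into $d$ blocks of size at most $N'$. Let index $l$ be in block $t(l)$, at position $i(l)\in\{1,\dots,N'\}$. For $r\in\mathcal D$, define $\xi(r)\in\mathbb Z^d$ by

$$\xi(r)_t=\sum_{l:\,t(l)=t}r_l\,q^{i(l)}.$$

Balanced expansions in base $q$ are unique. Hence $3\le\|\xi(r)\|\le\sqrt d\,q^{N'+1}$ for $r\ne0$.

Let $\Lambda(t)=\sum_{|j|\le D}\big(1-\frac{|j|}{D+1}\big)e(jt)$ be the Fejér kernel. It satisfies $0\le\Lambda\le D+1$. For $y\in[0,1)^d$, form the Riesz product

$$P_x(y)=\prod_l\Lambda\big(q^{i(l)}y_{t(l)}-x_l\big)=\sum_{r\in\mathcal D}\ \prod_l\Big(1-\frac{|r_l|}{D+1}\Big)\,e\big(\langle\xi(r),y\rangle-\langle r,x\rangle\big).$$

Only $r=0$ contributes to the integral of $P_x$, and the same is true within each block. So $P_x$ is a product of $d$ probability densities on $[0,1)$. Each is at most $q^{N'}\le n$ and can be sampled by rejection.

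Draw $(x,z)$, keep it with probability $(1-\cos2\pi z)/2$, and then draw $y$ from $P_x$. Take expectations in the expansion above. The acceptance probability is $1/2$, and the density of $y$ is exactly

$$1-\beta\cos2\pi\langle\xi,y\rangle.$$

Here $\xi=\xi(s)$ for a planted source, and $\beta=0$ for a null source.

**2) Lifting to $\mathbb R^d$.** For $u\in\mathbb Z$, let $m(u)=\max_{[u,u+1]}\varphi$. These numbers sum to less than 2. Draw $u_1,\dots,u_d$ independently with probabilities proportional to $m$. Accept $a=u+y$ with probability $\prod_t\varphi(a_t)/m(u_t)$.

The acceptance probability is at least $2^{-d-1}\ge1/(2n)$. The density of an accepted point is proportional to

$$\big(1-\beta\cos2\pi\langle\xi,a\rangle\big)\prod_t\varphi(a_t). \tag{18}$$

We generate $n$ independent points in this way. For a null source they are standard Gaussian.

**3) The planted clustering.** Suppose that the source is planted. Put $\omega=2\pi\|\xi\|\ge6\pi$, $\mu=\sqrt{2/\pi}$, and $f(a)=|\langle a,\xi\rangle|/\|\xi\|-\mu$. For a standard normal variable $g$, three integrations by parts give

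$$\mathbb E\big(|g|\cos\omega g\big)=-\frac{2\varphi(0)}{\omega^2}-\frac2{\omega^3}\int_0^\infty\varphi''''(t)\sin\omega t\,dt\le-\frac1{2\omega^2}.$$

Here we used $\int_0^\infty|\varphi''''|\le\sqrt6$, which follows from the Cauchy–Schwarz inequality for the fourth Hermite polynomial.

The integral of (18) is $1-\beta\exp(-\omega^2/2)\in[2/3,1]$. Under the planted law, therefore,

$$\mathbb Ef\ge\frac{\beta}{2\omega^2}\ge\zeta,\qquad \mathbb Ef^2\le3.$$

By Chebyshev's inequality, the sample mean of $f$ is at least $\zeta/2$ with probability $1-o(1)$. The centers $\pm\mu\xi/\|\xi\|$ in (17) then give $Y\ge2/\pi+\mu\zeta$.

**4) The test.** Round the points and run the errorless algorithm for $10\mathcal T$ steps. Answer "null" if it stops and its assignment gives $Y\le2/\pi+\zeta/2$. Otherwise answer "planted".

In both cases all points have norm at most $n^{1/10}$ with probability $1-o(1)$. Rounding then changes $Y$ by $O(\sqrt d\,n^{-9/10})=o(\zeta)$. For a null source, Markov's inequality and Proposition 6 bound the error probability by $1/10+o(1)$, because $n^{-1/3}=o(\zeta)$. For a planted source, any assignment returned is optimal and $\mu>1/2$, so the error probability is $o(1)$.

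Finally, limit the rejection sampling to $n^{O(1)}$ trials and its arithmetic to $n^{O(1)}$ digits. This changes the law of the rounded data by $o(1)$ in total variation. ∎

**Proof of Theorem 2:** Suppose that the target is $b=\sum_ls_lw_l$ with $s\in\{0,1\}^N$. We may assume $s\ne0$. To find $s_j$, draw $t$ uniformly from $[0,1)$, and put

$$x=(tw_l)_{l\ne j},\qquad z=tb\pmod 1.$$

Take $D=d$, and regard each $r\in\{-d,\dots,d\}^{N-1}$ as a vector with $r_j=0$. By $d$-independence, $(x,z)$ is a source.

The expectation $\mathbb E\,e(\langle r,x\rangle-z)$ is 1 if $\sum_lr_lw_l=b$, and 0 otherwise. The entries of $r-s$ have absolute value at most $d+1$, so the first case occurs only for $r=s$. Thus the source is null if $s_j=1$. If $s_j=0$, it is planted, with bias at least

$$(1+1/d)^{-N}\ge\exp(-N/d).$$

Apply Lemma 4 with $\beta_*=\exp(-N/d)$. For large $N$, we have $\log n=O(N\log d/d)$. Repeat the test $O(\log N)$ times for each $j$ and take majorities. This recovers $s$ with high probability, in time $n^{O(\theta)}$ times a polynomial in the input length. We check the resulting subset, so no solution is reported when none exists. ∎

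The same lemma applies to learning with errors (LWE) [21], if the dimension is allowed to grow. Let $q$ be the least prime above $N^3$. An LWE sample is $(u,\langle u,s\rangle+\epsilon\bmod q)$ with $u$ uniform in $\mathbb Z_q^N$. The errors $\epsilon$ and the entries of the common secret $s$ are independent centered normal variables of variance $N$, rounded to integers.

**Corollary 2** *Assume that, for some $c>0$, no algorithm running in time $O(2^{cN})$ distinguishes these samples from uniform ones with error at most $1/3$ for all large $N$. Then for every $A\ge1$ there is an $\varepsilon>0$ with the following property. No errorless algorithm for $k=2$, taking $d$ as part of its input, has expected time at most $2^{d^A}n^{A+\varepsilon d/\log d}$ on standard Gaussian data for all $n$ and all $d\ge2$.*

**Proof:** Divide the samples by $q$, and take $D=(q-1)/2$. Uniform samples form a null source. With probability $1-o(1)$, the secret is nonzero and $\sum_l|s_l|\le N^2$. The LWE samples then form a planted source with $\beta_0=\mathbb E\cos(2\pi\epsilon/q)=1-o(1)$ and bias at least $1/2$.

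Apply Lemma 4 with $d=\lfloor N^{1/(2A)}\rfloor$. Then $\log n=O(AN\log d/d)$, and the test takes time $2^{O(\varepsilon AN)+o(N)}$. For small $\varepsilon$, this contradicts the assumption. ∎

## 5 Conclusion

For fixed $k$, $d$ and noise level, a global optimum of MSSC on perturbed data can be found and proved optimal in expected time $n^{\max\{1,d/4\}}$, up to logarithmic factors. The number of clusters leaves the exponent because the verification takes place in the space of the data. Under Assumption S, the dimension cannot leave the exponent.

The constants and the power of $\sigma^{-1}\log n$ in Theorem 1 grow with $k$ and $d$, and we make no claim of practical speed. We have not bounded the number of cuts in the method of [19] itself. It remains open whether the factor $1/4$ can be improved, and whether nearly linear time is possible for $d=5$.
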